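# Sharp convergence conditions for the parameterized extended shift-splitting method with varying shifts

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the parameterized extended shift-splitting (PESS) method for saddle point problems with a positive definite, possibly nonsymmetric (1,1) block and a full rank constraint block. The positive definite shift matrices may change arbitrarily from step to step within a relative distance $\varepsilon<1$ of a reference shift. For the class of problems with prescribed bounds on the blocks, we find the exact worst-case threshold $l_*$ of the splitting parameter. Above it, every such iteration converges linearly. Below it, some iteration of order four diverges. We determine explicitly when $l_*<1/2$ and when $l_*$ is finite. When only the two scalar shift parameters vary, we obtain a convergence condition for splitting parameters at least $1/2$ that does not involve the skew-symmetric part. Its constant is best possible at the value $1/2$.

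**KEYWORDS**

convergence, nonstationary iteration, saddle point problem, shift-splitting, variable metric

## 1 | INTRODUCTION

We are concerned with the linear system

$$\mathcal Au=\begin{pmatrix}A&B\\-B^T&0\end{pmatrix}u=b.\tag{1}$$

Here $B\in\mathbb R^{m\times n}$ has full column rank, and $A\in\mathbb R^{m\times m}$ has a positive definite symmetric part $H=\frac12(A+A^T)$. The skew-symmetric part $S=\frac12(A-A^T)$ is arbitrary. The matrix $\mathcal A$ is then nonsingular. Such systems arise, for example, from the Oseen equations; see the survey [2].

Shift-splitting goes back to Bai et al. [3], and Cao et al. [4] applied it to (1). Later versions use two shift parameters [5], matrix shifts [6], and a weight $l$ in front of $\mathcal A$ [7, 8]. Vakili, Ebadi and Vuik [1] combined these features in the preconditioner

$$\mathcal P_{PESS}=\Omega+l\mathcal A,\qquad \Omega=\operatorname{diag}(\alpha P,\beta Q),$$

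with $P,Q$ symmetric positive definite (SPD). For $\alpha,\beta>0$, Theorem 1 of [1] gives convergence of the associated iteration when

$$l>\max\Big\{\frac12-\frac{\lambda_{\min}(\overline H)}{\varrho(\Omega^{-1}\mathcal A)^2},\,0\Big\},\tag{2}$$

where $\varrho$ is the spectral radius and $\overline H$ is the symmetric part of $\Omega^{-1}\mathcal A$. The (2,2) block of $\overline H$ vanishes, so $\lambda_{\min}(\overline H)\le0$ and (2) never admits $l\le1/2$. In a three-by-three block setting, Ahmad and Khatun [9] showed that convergence is equivalent to $(2l-1)|\lambda|^2+2\operatorname{Re}\lambda>0$ for all eigenvalues $\lambda$ of $\Omega^{-1}\mathcal A$. Their argument also applies to (1).

These results require a fixed shift. They do not cover parameters that are retuned during the iteration or shift matrices that are updated, and their conclusions can then fail. In Example 1 below, two convergent PESS iterations diverge when they are alternated.

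The closest results for varying shifts concern the proximal point method, since a PESS step is a relaxed proximal step in the metric $\Omega$. Varying scalar multiples of one metric are classical [10]. For general changes of the metric, Parente et al. [11], Combettes and Vũ [12] and Lorenz et al. [13] impose summability conditions, as does the recent work [14]. These results apply to far more general operators than (1). However, their conditions force bounded, uniformly positive definite metrics to converge [12, Lemma 2.3], so persistent changes are excluded.

In this article we determine how much persistent change the PESS method tolerates. Absorb $\alpha,\beta$ into $P,Q$, and suppose that

$$p_-H\preceq P\preceq p_+H,\qquad BQ^{-1}B^T\preceq gH,\qquad \|H^{-1/2}SH^{-1/2}\|_2\le\sigma,\tag{3}$$

with $0<p_-\le p_+$, $g>0$ and $\sigma\ge0$. Every problem satisfies such bounds. Let the block diagonal shifts be any sequence with $(1-\varepsilon)\Omega\preceq\Omega_k\preceq(1+\varepsilon)\Omega$, where $0\le\varepsilon<1$. Theorem 1 gives the exact threshold $l_*$ for convergence on all problems satisfying (3) and all such sequences. Put

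$$\varepsilon_1=\frac1{\sqrt{1+\sigma^2+4p_+g}},\qquad \varepsilon_2=\frac1{\sqrt{1+\sigma^2}}.\tag{4}$$

Theorem 4 then yields the following classification.

| Size of the changes | Threshold |
|---|---|
| $\varepsilon<\varepsilon_1$ | $l_*<\frac12$, with a closed formula for $\varepsilon=0$ |
| $\varepsilon=\varepsilon_1$ | $l_*=\frac12$ |
| $\varepsilon_1<\varepsilon\le\varepsilon_2$ | $\frac12<l_*\le\frac12+2\varepsilon^2p_+$ |
| $\varepsilon>\varepsilon_2$ | $l_*=\infty$ |

The case $\varepsilon=0$ already improves (2) strictly.

More is true when only the scalars vary, that is, when $\Omega_k=\operatorname{diag}(\alpha_kP,\beta_kQ)$. For $l\ge1/2$ and $\alpha_k,\beta_k$ in a compact subset of $(0,\infty)$, Theorem 2 gives linear convergence whenever

$$\sup_k\sqrt{\alpha_k/\beta_k}-\inf_k\sqrt{\alpha_k/\beta_k}<\frac1{\sqrt{p_+g}},$$

however large $S$ is. By Theorem 3, this bound is sharp for $l=1/2$, and no choice of $l$ improves it by more than a factor of two.

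Several tools are borrowed. The reduction of an eigenproblem to a scalar quadratic is standard in this area [1, 7]; see [23] for related spectral enclosures. The bounded real lemma [15] and the link between complex and real time-varying perturbations [16] come from robust control. So does the idea, used in Lemma 3, that complex symmetry makes structured and unstructured perturbation bounds agree [17]. Lemma 1 is a form of the known fact that Cayley transforms preserve quadratic Lyapunov functions [18]. For a scalar damped oscillator in continuous time, the square root condition above is the classical circle criterion [19], and the worst excitation was studied in [20]. The product test in Theorem 3 is modelled on [21]. To our knowledge, the resulting thresholds for (1) with varying shifts are new.

Section 2 sets up the iteration. Section 3 proves the convergence and divergence theorems. Section 4 analyses the spectral region that determines $l_*$. Examples and conclusions follow in Sections 5 and 6.

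## 2 | DESCRIPTION AND IMPLEMENTATION OF THE PESS METHOD WITH VARYING SHIFTS

Let $l_k>0$ and $\Omega_k=\operatorname{diag}(P_k,Q_k)$, with $P_k,Q_k$ SPD. The matrix $\mathcal P_k=\Omega_k+l_k\mathcal A$ has a positive definite symmetric part and is therefore invertible.

**PESS iteration with varying shifts:** Given $u_0$, compute

$$(\Omega_k+l_k\mathcal A)u_{k+1}=(\Omega_k+(l_k-1)\mathcal A)u_k+b,\qquad k=0,1,\dots.\tag{5}$$

The scheme contains the following methods.

I. Constant $\Omega_k$ and $l_k$ give the PESS method [1].

II. Constant $\Omega_k$ and $l_k=1/2$ give the methods of [4–6].

III. The choice $l_k=1$ gives the variable metric proximal point method for (1).

The block elimination of [1] implements one step.

**Algorithm 1.** One step of (5)

1. Form $r=b-\mathcal Au_k$, with blocks $r_1,r_2$.
2. Solve $(P_k+l_kA+l_k^2BQ_k^{-1}B^T)z_1=r_1-l_kBQ_k^{-1}r_2$.
3. Set $z_2=Q_k^{-1}(r_2+l_kB^Tz_1)$ and $u_{k+1}=u_k+(z_1;z_2)$.

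Here $(z_1;z_2)$ denotes a stacked vector. In terms of the errors $e_k=u_k-\mathcal A^{-1}b$, iteration (5) reads

$$e_{k+1}=e_k-w_k,\qquad(\Omega_k+l_k\mathcal A)w_k=\mathcal Ae_k.\tag{6}$$

From now on $\Omega=\operatorname{diag}(P,Q)$ is a fixed SPD reference shift. We write $\mathcal C$ for the class of all quadruples $(A,B,P,Q)$, of any size, that satisfy the assumptions on (1) and the bounds (3). For $0\le\varepsilon<1$, a symmetric block diagonal matrix $\Omega'$ is called *admissible* if

$$(1-\varepsilon)\Omega\preceq\Omega'\preceq(1+\varepsilon)\Omega .$$

The last bound in (3) says that $|x^*Sx|\le\sigma x^*Hx$ for all complex $x$. Hence (3), (6) and admissibility are preserved by the substitutions

$$\mathcal A\to\Omega^{-1/2}\mathcal A\Omega^{-1/2},\qquad\Omega_k\to\Omega^{-1/2}\Omega_k\Omega^{-1/2},\qquad e_k\to\Omega^{1/2}e_k.$$

We call the resulting problem, in which $\Omega=I$, *normalized*.

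For SPD $X$ we write $\langle v,w\rangle_X=v^TXw$ and $\|w\|_X^2=\langle w,w\rangle_X$. Norms without a subscript are Euclidean. *Linear convergence* means that $\|e_k\|\le Cq^k\|e_0\|$ for some $C$ and some $q<1$.

## 3 | THE CONVERGENCE OF THE ITERATION

Let $D=\{z\in\mathbb C:|z-1|\le\varepsilon\}$ and $\phi=\arcsin\varepsilon$. We use the elementary facts

$$\{1/z:z\in D\}=(1-\varepsilon^2)^{-1}D,\qquad|\arg z|\le\phi\ \text{ on }D,\qquad e^{i\phi}\cos\phi\in D.\tag{7}$$

Define $\mathcal N$ as the set of all $\nu\in\mathbb C\setminus\{0\}$ such that

$$1+is=\frac{p\,\xi}{\nu}+\frac{t\,\nu}{\zeta}\tag{8}$$

for some $p\in[p_-,p_+]$, $t\in[0,g]$, $s\in[-\sigma,\sigma]$ and $\xi,\zeta\in D$. Set

$$\theta_*=\inf_{\nu\in\mathcal N}\operatorname{Re}\nu,\qquad l_*=\frac12-\theta_*\in(-\infty,\infty].\tag{9}$$

These numbers depend only on $p_-,p_+,g,\sigma$ and $\varepsilon$.

Spectral radii do not control products of different iteration matrices. We therefore look for one norm in which all steps contract.

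**Lemma 1.** *Let $X$ be SPD, $\theta\in\mathbb R$ and $L>0$. Suppose that for all $k$ we have $\mathcal A^{-1}\Omega_k=\tau_kZ_k$, where $\tau_k>0$, $\|Z_k\|_X\le L$, and $\langle Z_kw,w\rangle_X\ge\theta\|w\|_X^2$ for all real $w$.*

*(a) If $2l_k-1+2\theta\tau_k\ge0$, then*

$$\|e_{k+1}\|_X^2\le\Big(1-\frac{2l_k-1+2\theta\tau_k}{(l_k+L\tau_k)^2}\Big)\|e_k\|_X^2 .$$

*(b) If $\theta>0$ and all $l_k\ge1/2$, then (5) converges to the solution from every starting index and every starting vector if and only if*

$$\sum_k\frac{2l_k-1+\tau_k}{(l_k+\tau_k)^2}=\infty.\tag{10}$$

*Proof.* By (6), $e_k=(l_kI+\tau_kZ_k)w_k$. Hence $\|e_k\|_X\le(l_k+L\tau_k)\|w_k\|_X$ and

$$\|e_k\|_X^2-\|e_{k+1}\|_X^2=(2l_k-1)\|w_k\|_X^2+2\tau_k\langle Z_kw_k,w_k\rangle_X .$$

This proves (a).

In case (b) we also have $\|e_k\|_X\ge(l_k+\theta\tau_k)\|w_k\|_X$. Let $d_k$ be the $k$th term in (10). The same identity gives constants $c_1,c_2>0$, depending only on $\theta$ and $L$, such that

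$$(1-c_2d_k)\|e_k\|_X^2\le\|e_{k+1}\|_X^2\le(1-c_1d_k)\|e_k\|_X^2 .$$

If (10) holds, the errors tend to zero. Otherwise, start with a nonzero error at an index $j$ for which $c_2\sum_{k\ge j}d_k<1$. The errors then stay bounded away from zero. ∎

The next statement is a special case of the strict bounded real lemma.

**Lemma 2** ([15]). *Let $F,C$ be real square matrices of the same order, and let all eigenvalues of $F$ have negative real part. If $\varepsilon\ge0$ and $\varepsilon\sup_{\omega\in\mathbb R}\|(i\omega I-F)^{-1}C\|<1$, then there is a real SPD matrix $X$ with*

$$F^TX+XF+XCC^TX+\varepsilon^2I\prec0 .$$

To apply it we need to locate the pseudospectrum, and not only the eigenvalues. The following lemma does this by treating the problem and its transpose together.

**Lemma 3.** *Consider a normalized problem in $\mathcal C$. If the smallest singular value of $I-\nu\mathcal A$ is at most $\varepsilon$, then $\nu\in\mathcal N$.*

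*Proof.* Let $\delta\le\varepsilon$ be this singular value. Since $\delta<1$, we have $\nu\ne0$. There are unit vectors $u=(u_1;u_2)$ and $v=(v_1;v_2)$ with

$$(I-\nu\mathcal A)u=\delta v,\qquad(I-\nu\mathcal A^T)\bar v=\delta\bar u .$$

Put $\hat A=\operatorname{diag}(A,A^T)$, $\hat B=\operatorname{diag}(B,B)$, $\hat H=\operatorname{diag}(H,H)$ and

$$x=(u_1;\bar v_1),\quad x'=(v_1;\bar u_1),\quad y=(u_2;-\bar v_2),\quad y'=(v_2;-\bar u_2).$$

Then $\|x'\|=\|x\|$ and $\|y'\|=\|y\|$, and the four block equations become

$$x-\delta x'=\nu(\hat Ax+\hat By),\qquad y-\delta y'=-\nu\hat B^Tx.\tag{11}$$

If $x=0$, the second equation gives $\|y\|=\delta\|y\|$, so $y=0$. This contradicts $u\neq0$. Thus $x\ne0$.

Let $z=-\nu\hat B^Tx$. By (11), $\|z-y\|\le\varepsilon\|y\|$, and therefore

$$\|(1-\varepsilon^2)y-z\|^2-\varepsilon^2\|z\|^2=(1-\varepsilon^2)\big(\|z-y\|^2-\varepsilon^2\|y\|^2\big)\le0 .$$

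Hence $(1-\varepsilon^2)z^*y\in\|z\|^2D$. By (7), $z^*y=\|z\|^2/\zeta$ for some $\zeta\in D$, that is,

$$x^*\hat By=-\nu\|\hat B^Tx\|^2/\zeta .$$

Also $x^*(x-\delta x')=\xi\|x\|^2$ for some $\xi\in D$. Multiply the first equation of (11) by $x^*$ and divide by $\nu\,x^*\hat Hx$. We obtain (8) with

$$p=\frac{\|x\|^2}{x^*\hat Hx},\qquad t=\frac{\|\hat B^Tx\|^2}{x^*\hat Hx},\qquad1+is=\frac{x^*\hat Ax}{x^*\hat Hx}.$$

Since $\hat A=\hat H+\operatorname{diag}(S,-S)$, these numbers lie in the required intervals by (3). ∎

**Lemma 4.** *For each problem in $\mathcal C$ and each real $\theta<\theta_*$, there is an SPD matrix $X$ such that $\langle\mathcal A^{-1}\Omega'w,w\rangle_X\ge\theta\|w\|_X^2$ for all admissible $\Omega'$ and all real $w$.*

*Proof.* Normalize the problem, and put $C=\mathcal A^{-1}$ and $F=\theta I-C$. By Lemma 3 the eigenvalues of $C$ lie in $\mathcal N$, so those of $F$ have negative real part. Moreover,

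$$(i\omega I-F)^{-1}C=\big(I-(\theta-i\omega)\mathcal A\big)^{-1}.$$

The norm of this matrix is continuous in $\omega$ and tends to zero at infinity, so it attains its supremum. Since $\theta-i\omega\notin\mathcal N$, Lemma 3 shows that $\varepsilon$ times this supremum is less than one.

Take $X$ from Lemma 2. Write $\Omega'w=w+d$, where $\|d\|\le\varepsilon\|w\|$, and let $h=C^TXw$. Then

$$\begin{aligned}2\langle C\Omega'w,w\rangle_X-2\theta\|w\|_X^2&=-w^T(F^TX+XF)w+2d^Th\\&\ge\|h\|^2+\varepsilon^2\|w\|^2+2d^Th\ \ge\ \|h+d\|^2\ \ge\ 0.\qquad∎\end{aligned}$$

**Lemma 5.** *If $\varepsilon<\varepsilon_2$, the infimum in (9) is attained.*

*Proof.* Equation (8) is equivalent to $(t/\zeta)\nu^2-(1+is)\nu+p\xi=0$, which has no zero root. The parameters range over a compact set, so $\mathcal N$ is closed.

If $|\nu|\to\infty$ in $\mathcal N$, then $t\nu=\zeta(1+is)+o(1)$. Hence $|\arg\nu|\le\phi+\arctan\sigma+o(1)$. The assumption means that $\phi+\arctan\sigma<\pi/2$, so $\operatorname{Re}\nu\to+\infty$. Thus every minimizing sequence is bounded. ∎

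We can now prove the main result.

**Theorem 1.** *Let $0\le\varepsilon<1$, and let $l_*$ be given by (9).*

*(a) Suppose that $l_k>0$, $\inf_kl_k>l_*$ and $\sup_kl_k<\infty$. Then (5) converges linearly for every problem in $\mathcal C$ and every sequence of admissible shifts. The constants do not depend on the sequence of shifts.*

*(b) Suppose that $l_k=l$ with $0<l<l_*$. Then there are a problem in $\mathcal C$ with $m+n=4$, a sequence of admissible shifts and an initial vector for which $\|e_k\|$ grows geometrically.*

*(c) If $\varepsilon<\varepsilon_2$, a constant $l>0$ gives convergence for all problems in $\mathcal C$, all admissible sequences and all initial vectors if and only if $l>l_*$.*

*Proof.* (a) Choose $\theta$ with $\frac12-\inf_kl_k<\theta<\theta_*$, and take $X$ from Lemma 4. The admissible matrices form a bounded set. Hence Lemma 1(a), with $\tau_k=1$, gives a uniform contraction factor less than one.

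(b) Choose $\nu\in\mathcal N$ with $\operatorname{Re}\nu<\frac12-l$, together with parameters satisfying (8). The number $\nu$ is not a negative real, because the right side of (8) would then have negative real part. We may therefore define $\mu=(l+\nu-1)/(l+\nu)$. It satisfies

$$|\mu|^2-1=\frac{1-2l-2\operatorname{Re}\nu}{|l+\nu|^2}>0.\tag{12}$$

Assume first that $t>0$. Take

$$A=A_0=\begin{pmatrix}1&-s\\s&1\end{pmatrix},\qquad B=\sqrt t\,I_2,\qquad P=pI_2,\qquad Q=I_2 .$$

This problem lies in $\mathcal C$. Identify $\mathbb R^2$ with $\mathbb C$, so that $A_0$ is multiplication by $1+is$. Put

$$w_k=(x_k;y_k)=\mu^k\big(1;\,-\nu\sqrt t/\zeta\big)\in\mathbb C^2 .$$

Equation (8) gives $\nu\mathcal Aw_k=(p\xi x_k;\zeta y_k)$.

We now produce this vector by real symmetric shifts. For $z\ne0$ and $c\in D$, consider the real linear map

$$R_{c,z}(v)=v+(c-1)\frac z{\bar z}\,\bar v .$$

The second term is $|c-1|$ times a reflection of the plane. Thus $R_{c,z}$ is a symmetric $2\times2$ matrix with eigenvalues $1\pm|c-1|$, and $R_{c,z}(z)=cz$. The shifts with blocks $P_k=pR_{\xi,x_k}$ and $Q_k=R_{\zeta,y_k}$ are therefore admissible, and $\Omega_kw_k=\nu\mathcal Aw_k$. It follows that $e_k=(l+\nu)w_k$ satisfies (6), and $\|e_k\|=|\mu|^k\|e_0\|$.

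If $t=0$, take instead $A=\operatorname{diag}(A_0,1)$, $B=(0,0,\sqrt g)^T$, $P=pI_3$ and $Q=1$. Let $w_k$ equal $x_k=\mu^k$ in the first two real coordinates and zero in the other two. With $P_k=p\operatorname{diag}(R_{\xi,x_k},1)$ and $Q_k=1$, we again have $\Omega_kw_k=\nu\mathcal Aw_k$, and the same conclusion follows.

(c) Only $l=l_*$ remains. By Lemma 5 there is $\nu\in\mathcal N$ with $\operatorname{Re}\nu=\frac12-l$. The construction in (b) now has $|\mu|=1$, so the errors do not tend to zero. ∎

*Remark 1.* The proof of (a) uses only the inequality $\|(\Omega_k-\Omega)w_k\|_{\Omega^{-1}}\le\varepsilon\|w_k\|_\Omega$. It therefore also covers the stationary method with inexact solves, in which $u_{k+1}=u_k-w_k$ and

$$\|(\Omega+l\mathcal A)w_k-(\mathcal Au_k-b)\|_{\Omega^{-1}}\le\varepsilon\|w_k\|_\Omega .$$

The examples in (b) pass this test, so $l_*$ is the exact threshold for it too. Relative error tests of this kind were used by Solodov and Svaiter [22], together with an additional projection step. No such step is taken here.

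We turn to the case in which only the scalars vary. Here an explicit norm is available, and the skew-symmetric part drops out of the condition. Let $\eta>0$ be such that

$$\kappa P+\kappa^{-1}BQ^{-1}B^T\preceq2\eta H\quad\text{for some }\kappa>0.\tag{13}$$

For a problem in $\mathcal C$ one may take $\eta=\sqrt{p_+g}$ and $\kappa=\sqrt{g/p_+}$.

**Theorem 2.** *Assume (13). Let $\Omega_k=\operatorname{diag}(\alpha_kP,\beta_kQ)$ with $\alpha_k,\beta_k>0$, and let $l_k\ge1/2$. Suppose that*

$$0<\rho_-\le\sqrt{\alpha_k/\beta_k}\le\rho_+\quad\text{for all }k,\qquad\eta(\rho_+-\rho_-)<1.$$

*Then (5) converges to the solution from every starting index and every starting vector if and only if*

$$\sum_k\frac{2l_k-1+\alpha_k}{(l_k+\alpha_k)^2}=\infty .$$

*The convergence is linear if the sequences $l_k$, $\alpha_k$ and $1/\alpha_k$ are bounded.*

*Proof.* Normalize the problem, and put $G=BB^T$ and $\gamma=\rho_-\rho_+$. Then (13) reads $G+\kappa^2I\preceq2\eta\kappa H$. For $\rho\in[\rho_-,\rho_+]$ let $K_\rho=\operatorname{diag}(I,\rho^2I)\mathcal A$. With $\rho_k=\sqrt{\alpha_k/\beta_k}$ we have $\mathcal A^{-1}\Omega_k=\alpha_kK_{\rho_k}^{-1}$.

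For $v=(x;y)$, define a norm that combines the residual and the error:

$$\|v\|_X^2=\|Ax+By\|^2+\gamma\|B^Tx\|^2+\kappa^2\big(\gamma\|x\|^2+\|y\|^2\big).$$

Let $r=Ax+By$. Then $K_\rho v=(r;-\rho^2B^Tx)$ and $y^TB^Tx=x^Tr-x^THx$. Hence

$$\begin{aligned}\langle v,K_\rho v\rangle_X&=r^T(Ar-\rho^2Gx)+\gamma x^TGr+\kappa^2\big(\gamma x^Tr-\rho^2y^TB^Tx\big)\\&=\|r\|_H^2+\kappa^2\rho^2\|x\|_H^2+(\gamma-\rho^2)\,x^T(G+\kappa^2I)r .\end{aligned}$$

The function $\gamma/\rho-\rho$ decreases from $\rho_+-\rho_-$ to $-(\rho_+-\rho_-)$ on $[\rho_-,\rho_+]$. Thus the last term has modulus at most $2\eta(\rho_+-\rho_-)\kappa\rho\|x\|_H\|r\|_H$, and

$$\langle v,K_\rho v\rangle_X\ge\big(1-\eta(\rho_+-\rho_-)\big)\big(\|r\|_H^2+\kappa^2\rho^2\|x\|_H^2\big).$$

The right side is positive for $v\ne0$, since $x=r=0$ implies $By=0$ and hence $y=0$.

By compactness there are $\theta,L>0$ such that $\langle K_\rho^{-1}w,w\rangle_X\ge\theta\|w\|_X^2$ and $\|K_\rho^{-1}\|_X\le L$ for all $\rho\in[\rho_-,\rho_+]$ and all $w$. Lemma 1, with $\tau_k=\alpha_k$, gives both assertions. ∎

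**Theorem 3.** *Let $\eta=\sqrt{p_+g}$ and $0<\rho_-<\rho_+$. The class $\mathcal C$ contains a problem with the following properties. In both parts, $\Omega_k=\operatorname{diag}(\alpha_kP,\beta_kQ)$ and $\sqrt{\alpha_k/\beta_k}\in\{\rho_-,\rho_+\}$.*

*(a) If $\eta(\rho_+-\rho_-)\ge1$, there is a parameter sequence of period two for which (5) with $l_k=1/2$ fails to converge from some initial vector. If the inequality is strict, the errors can grow geometrically.*

*(b) If $\eta(\rho_+-\rho_-)\ge2$, then for every $l>0$ there are a periodic parameter sequence and an initial vector for which the errors of (5) with $l_k=l$ grow geometrically.*

*Proof.* Take $m=n=1$, $A=Q=1$, $B=\sqrt g$ and $P=p_+$. After normalization,

$$\mathcal A=a\begin{pmatrix}1&\eta\\-\eta&0\end{pmatrix},\qquad a=1/p_+ .$$

(a) Alternate between the pairs $\alpha_\pm=\eta a\rho_\pm/2$, $\beta_\pm=\eta a/(2\rho_\pm)$. The iteration matrices are

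$$\Gamma_\pm=(I+M_\pm)^{-1}(I-M_\pm),\qquad M_\pm=\begin{pmatrix}1/(\eta\rho_\pm)&1/\rho_\pm\\-\rho_\pm&0\end{pmatrix}.$$

We have $\det(I+M_\pm)>0$ and

$$I+\Gamma_+\Gamma_-=2(I+M_+)^{-1}(I+M_+M_-)(I+M_-)^{-1}.$$

Since $\det M_\pm=1$,

$$\det(I+M_+M_-)=2+\operatorname{tr}(M_+M_-)=\frac{\eta^{-2}-(\rho_+-\rho_-)^2}{\rho_+\rho_-}.$$

So the characteristic polynomial of $\Gamma_+\Gamma_-$ is nonpositive at $-1$, and there is a real eigenvalue $\lambda\le-1$. If $\eta(\rho_+-\rho_-)>1$, then $\lambda<-1$.

(b) The flow $\dot v=-a^{-1}K_\rho v$, with $v=(x;y)$, is equivalent to

$$\ddot x+\dot x+\eta^2\rho^2x=0 .$$

The coordinates $(x,\dot x)=(x,-x-\eta y)$ do not depend on $\rho$.

Start at $(x,\dot x)=(1,0)$ and use $\rho_+$ until $x$ first vanishes. This takes a finite time $T_+$, because $\eta\rho_+>1/2$. During this stage $\dot x<0$, since $(e^t\dot x)'=-\eta^2\rho_+^2e^tx$. Let $V>0$ be the final speed. Next use $\rho_-$ until $\dot x$ first vanishes. This takes a finite time $T_-$, because $x$ leaves zero and would eventually tend to zero again. The final state is $(-\Lambda,0)$ with $\Lambda>0$.

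In the interior of each stage, $E=(\dot x^2+\eta^2\rho^2x^2)^{1/2}$ satisfies $\dot E=-\dot x^2/E>-|\dot x|$. Integration over the two stages gives $V>\eta\rho_+-1$ and $\eta\rho_-\Lambda>V-\Lambda$. Therefore

$$\Lambda>\frac{\eta\rho_+-1}{\eta\rho_-+1}\ge1 .$$

Thus $\exp(-T_-K_{\rho_-}/a)\exp(-T_+K_{\rho_+}/a)$ has the eigenvalue $-\Lambda<-1$.

A step of (5) with parameters $(\alpha,\alpha/\rho^2)$ has the iteration matrix $I-(\alpha I+lK_\rho)^{-1}K_\rho$. For $\rho=\rho_\pm$ and $\alpha=Na/T_\pm$, its $N$th power tends to $\exp(-T_\pm K_{\rho_\pm}/a)$ as $N\to\infty$. For large $N$, the cycle made of $N$ steps of each kind therefore has spectral radius greater than one. ∎

## 4 | THE SPECTRAL ANALYSIS AND THE VALUE OF THE THRESHOLD

By Lemma 3, the eigenvalues of $\mathcal A^{-1}\Omega_k$ lie in $\mathcal N$ for every admissible shift. Hence the eigenvalues of the preconditioned matrix $\mathcal P_k^{-1}\mathcal A$ lie in $\{1/(l_k+\nu):\nu\in\mathcal N\}$. We now locate the left edge of $\mathcal N$.

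**Theorem 4.** *Let $0\le\varepsilon<1$, and let $\varepsilon_1,\varepsilon_2$ be given by (4).*

*(a) The numbers $l_*-\frac12$ and $\varepsilon-\varepsilon_1$ have the same sign.*

*(b) The threshold $l_*$ is finite if and only if $\varepsilon\le\varepsilon_2$. If $0<\varepsilon\le\varepsilon_2$ and $\phi=\arcsin\varepsilon$, then*

$$\sup_{g>0}l_*=\frac12+p_+\sup_{0<\chi<\phi}\frac{\sin2\chi}{\cot(\phi-\chi)-\sigma}\le\frac12+2\varepsilon^2p_+ .\tag{14}$$

*(c) If $\varepsilon=0$, then*

$$l_*=\frac12-\min\left\{\frac{p_-}{1+\sigma^2},\ \frac{1-\operatorname{Re}\sqrt{(1+i\sigma)^2-4gp_-}}{2g}\right\}<\frac12,\tag{15}$$

*where the square root has nonnegative real part.*

*Proof.* The set $\mathcal N$ is symmetric about the real axis. In studying its points with $\operatorname{Re}\nu\le0$, we may therefore write

$$\nu=ire^{i\chi},\qquad r>0,\quad0\le\chi\le\pi/2,\qquad\operatorname{Re}\nu=-r\sin\chi .$$

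(a) Put $t'=t/(1-\varepsilon^2)$, $U=t'r+p/r$ and $V=t'r-p/r$, so that $U^2=V^2+4pt'$. As $\xi,\zeta$ range over $D$, the right side of (8) fills, by (7), the disc with centre $-U\sin\chi+iV\cos\chi$ and radius $\varepsilon U$. Thus (8) can be solved for $\xi,\zeta\in D$ exactly when

$$(1+U\sin\chi)^2+(s-V\cos\chi)^2\le\varepsilon^2(V^2+4pt').\tag{16}$$

Since $U\ge|V|$, the left side is at least $1+2U\sin\chi+(|s|-|V|)^2$. Furthermore,

$$\varepsilon^2V^2-(|s|-|V|)^2\le\frac{\varepsilon^2s^2}{1-\varepsilon^2},$$

with equality when $|V|=|s|/(1-\varepsilon^2)$. Hence (16) implies

$$1+2U\sin\chi\le R:=\frac{\varepsilon^2(\sigma^2+4p_+g)}{1-\varepsilon^2}.$$

The number $R-1$ has the sign of $\varepsilon-\varepsilon_1$. If $R<1$, then $\mathcal N$ lies in the open right half-plane, and $\theta_*>0$ by Lemma 5. If $R=1$, then necessarily $\chi=0$, so $\theta_*\ge0$.

Conversely, take $p=p_+$, $t=g$, $s=\sigma$, and choose $r$ so that $V=\sigma/(1-\varepsilon^2)$. At $\chi=0$, condition (16) reduces to $1\le R$. Hence $\theta_*=0$ if $R=1$. If $R>1$, then (16) also holds for small $\chi>0$, and so $\theta_*<0$.

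(b) The case $\varepsilon=0$ is covered by (a). For $\varepsilon>0$, the inequality $\varepsilon\le\varepsilon_2$ is equivalent to $\sigma\le\cot\phi$.

Suppose that $\sigma>\cot\phi$, and take $s=\sigma$ and $\zeta=e^{i\phi}\cos\phi$. For $t>0$, the two roots of (8) have the sum $(1+i\sigma)\zeta/t$. Its real part is $\cos\phi\,(\cos\phi-\sigma\sin\phi)/t$, which tends to $-\infty$ as $t\to0$. Hence $l_*=\infty$.

Now let $\sigma\le\cot\phi$, and let $\nu\in\mathcal N$ have $\chi>0$. Write $t/\zeta=ce^{i\vartheta}$ with $c\ge0$ and $|\vartheta|\le\phi$. Equation (8) becomes

$$1+is=icr\,e^{i(\chi+\vartheta)}-i\frac pr\,\xi e^{-i\chi}.\tag{17}$$

Its real part gives $1\le-cr\sin(\chi+\vartheta)+(p/r)(\sin\phi-\sin\chi)$. For $\chi\ge\phi$ both terms on the right are nonpositive. Hence $\psi:=\phi-\chi\in(0,\phi)$.

Multiply (17) by $e^{i\psi}$ and take real parts. Since $\sin(\phi+\vartheta)\ge0$, we get

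$$\cos\psi-\sigma\sin\psi\le\frac pr\operatorname{Im}\big(\xi e^{i(\phi-2\chi)}\big)\le\frac pr\big(\sin(\phi-2\chi)+\sin\phi\big)=\frac{2p}r\sin\psi\cos\chi .$$

Moreover,

$$\cot\psi-\sigma\ge\cot\psi-\cot\phi=\frac{\sin\chi}{\sin\psi\sin\phi}\ge\frac{\sin\chi}{\varepsilon^2}>0 .$$

It follows that

$$-\operatorname{Re}\nu=r\sin\chi\le\frac{p_+\sin2\chi}{\cot\psi-\sigma}\le2\varepsilon^2p_+ .\tag{18}$$

To prove equality in (14), fix $\chi\in(0,\phi)$ and choose

$$p=p_+,\quad s=\sigma,\quad\zeta=e^{i\phi}\cos\phi,\quad\xi=1+i\varepsilon e^{-i(\phi-2\chi)},\quad r=\frac{2p_+\cos\chi}{\cot\psi-\sigma}.$$

Then $\vartheta=-\phi$. After multiplication by $e^{i\psi}$, the real part of (17) holds for every $c$. The imaginary part holds when

$$cr=\sin\psi+\sigma\cos\psi+\frac{p_+}r\cos(\phi-2\chi),$$

which defines a positive $c$. Thus $\nu\in\mathcal N$ whenever $g\ge c\cos\phi$, and the first inequality in (18) is an equality for this $\nu$.

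(c) Denote the two entries of the minimum by $x_0$ and $x_1$. They are real parts of roots of (8) with $p=p_-$, $s=\sigma$, and $t=0$ or $t=g$, respectively. Hence $\theta_*\le\min\{x_0,x_1\}$. By (a), $\theta_*>0$.

Suppose that $\nu=x+iy\in\mathcal N$ has $0<x<\min\{x_0,x_1\}$. Since $x_1\le1/(2g)$, we have $tx\le gx<1/2$. The imaginary part of $t\nu^2-(1+is)\nu+p=0$ gives $y=-sx/(1-2tx)$. The real part then gives

$$p=x(1-tx)\Big(1+\frac{s^2}{(1-2tx)^2}\Big)\le xf(tx),\qquad f(z)=(1-z)\Big(1+\frac{\sigma^2}{(1-2z)^2}\Big).$$

The function $f$ is convex on $[0,\frac12)$, because

$$f(z)=1-z+\frac{\sigma^2}2\big((1-2z)^{-1}+(1-2z)^{-2}\big).$$

Therefore $p_-\le\max\{xf(0),xf(gx)\}$. We show that both entries are less than $p_-$.

First, $xf(0)<x_0f(0)=p_-$. Second, $x\mapsto xf(gx)$ is strictly increasing on $(0,1/(2g))$. If $x_1<1/(2g)$, the formula for $p$, applied to the root that defines $x_1$, gives $x_1f(gx_1)=p_-$. Hence $xf(gx)<p_-$. If $x_1=1/(2g)$, then $\sigma=0$ and $4gp_-\ge1$, so $xf(gx)=x(1-gx)<1/(4g)\le p_-$. This contradiction proves (15). ∎

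The constant $\varepsilon_1$ does not change when $\Omega$ is multiplied by a scalar. This allows shifts of unrestricted size.

**Corollary 1.** *Let $\Omega_k=\tau_k\Omega_k'$ with $\tau_k>0$ and $\Omega'_k$ admissible.*

*(a) If $\varepsilon<\varepsilon_1$ and all $l_k\ge1/2$, then for each problem in $\mathcal C$ the iteration converges to the solution from every starting index and every starting vector if and only if (10) holds.*

*(b) If $\varepsilon>\varepsilon_1$, then for every constant $l>0$ the iteration diverges for some problem in $\mathcal C$, some constant $\tau_k=\tau$, some admissible sequence and some initial vector.*

*Proof.* For (a), Theorem 4(a) gives $\theta_*>0$, so Lemmas 4 and 1(b) apply. For (b), replacing $\Omega$ by $\tau\Omega$ replaces $(p_-,p_+,g)$ by $(\tau p_-,\tau p_+,g/\tau)$, and hence $\mathcal N$ by $\tau\mathcal N$. Since $\theta_*<0$, the new threshold $\frac12-\tau\theta_*$ exceeds $l$ for large $\tau$. Now apply Theorem 1(b). ∎

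*Remark 2.* Every problem with a fixed SPD shift belongs to some class $\mathcal C$. Theorem 1 and (15) therefore give convergence for a range of $l$ that extends below $1/2$ and strictly contains the range (2). More generally, shifts that converge to an SPD limit $\Omega$ are eventually admissible with $\varepsilon<\varepsilon_1$. For bounded $l_k\ge1/2$ they give linear convergence, whether or not their changes are summable.

*Remark 3.* If $\varepsilon<\varepsilon_1$, every eigenvalue $\lambda$ of $\mathcal P_k^{-1}\mathcal A$ with an admissible shift satisfies $\operatorname{Re}(1/\lambda)\ge l_k+\theta_*>l_k$. It therefore lies in the disc with diameter $[0,1/(l_k+\theta_*)]$. For a fixed shift, this disc has less than half the radius of the one in [1, Remark 2].

## 5 | NUMERICAL EXAMPLES

The following examples are evaluated exactly. They illustrate the theorems and are not performance tests.

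**Example 1.** Let $A=B=P=Q=1$ and $l=1/2$, so that $\eta=1$. The pairs $(\alpha,\beta)=(1,\frac14)$ and $(\frac14,1)$ give

$$\Gamma_+=\frac15\begin{pmatrix}-1&-2\\8&1\end{pmatrix},\qquad\Gamma_-=\frac14\begin{pmatrix}-2&-4\\1&2\end{pmatrix},\qquad\Gamma_+\Gamma_-=\begin{pmatrix}0&0\\-\frac34&-\frac32\end{pmatrix}.$$

The first stationary method has spectral radius $\sqrt{3/5}$. The second finds the solution in two steps, since $\Gamma_-^2=0$. When the two are alternated, a generic error grows by the factor $3/2$ per cycle. Here $\eta(\rho_+-\rho_-)=3/2>1$, in agreement with Theorem 3.

**Example 2.** Let $p_-=p_+=1/4$ and $g=\sigma=1$. For a fixed shift, (15) gives

$$l_*=\frac12\sqrt{\frac{\sqrt5-1}2}\approx0.393 .$$

The value $l=1/2$ works for the whole class exactly when $\varepsilon<1/\sqrt3$. Every $l>3/4$ works up to $\varepsilon=1/\sqrt2$. Beyond that value, no $l$ works for the whole class.

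**Example 3.** The experiments in [1] use $0.01\,\alpha H$ as the first shift block, so $p_+=0.01\alpha$. By (14), the choice $l=1$ lies above the threshold whenever $\alpha\le25$ and $\varepsilon\le\varepsilon_2$, for all $B$ and $Q$. In this setting, $l=1$ already tolerates the largest changes that any value of $l$ can tolerate in the worst case.

## 6 | CONCLUSIONS

We have replaced the sufficient condition (2) for the stationary PESS method by an exact worst-case threshold on the class (3). The threshold covers SPD shifts that change arbitrarily within a prescribed relative distance, as well as inexact solves under a fixed relative error test. For varying scalar parameters and $l_k\ge1/2$, we found a bound on the oscillation of $\sqrt{\alpha_k/\beta_k}$ that is independent of the skew-symmetric part of $A$ and sharp at $l=1/2$.

Sharpness refers to the class, and an individual problem may converge under weaker conditions. Two questions remain open. One is the endpoint $l=l_*$ when $\varepsilon=\varepsilon_2$. The other is the best constant in the oscillation condition of Theorem 2 for a fixed $l>1/2$, which Theorems 2 and 3 place between 1 and 2.
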